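\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\Ent}{\mathsf{Ent}}

\begin{document}
\title{Fast Detection with the Exact Minimax Risk\\ for Filamentary Objects in Digital Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain with good continuation, of length $L$ and mean $\mu$, may be hidden in an $m$-by-$n$ image of standard normal noise. Ni, Cao and Huo gave sufficient conditions for detecting it. We determine the minimax risk itself. For fixed $m$, all $L=o(n)$ and all $\mu>0$, it equals
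$\Phi\big((\log(n/L)-LI(\mu))/\sqrt{LV(\mu)}\big)+o(1)$,
where $I$ and $V$ are the information rate and the variance rate of the least favorable random chain. This gives a necessary and sufficient condition for detectability, together with the best possible error throughout the critical window. One test, which knows neither $L$ nor $\mu$, attains this risk with $O(n)$ operations on the image. We prove a formula of the same form when $m\ge(\log n)^2$ and $\mu$ is bounded away from zero, a case that includes square images.
\end{abstract}

\section{Introduction}
Two questions arise whenever a faint curve, such as a ship wake or the track of a moving target, is sought in a noisy image. How small can the probability of a wrong decision be made? How much computation does that take? We answer both for chains with good continuation. These occupy one pixel in each of $L$ consecutive columns of an $m$-by-$n$ image, move by at most $C$ rows per column, and raise the mean of their pixels from $0$ to $\mu$.

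In \cite{NCH}, Ni, Cao and Huo combine the longest significant run of \cite{CH} with a scan statistic. For fixed $m$, their $O(n\log n)$ test is asymptotically powerful if $L\ge\zeta n^\alpha$ and $\mu$ exceeds a constant, or if $\mu^2\log_{1/p_1}L>2(1+\delta)\log(mn)$. Here $p_1$ is the probability that a chain pixel exceeds a fixed threshold. For $L$ of order $\log n$, the second condition forces $\mu\to\infty$. No lower bound is given there.

In \cite{ADH,CW}, the detection boundary for an interval in a sequence is determined. Applied to a single row and to the column sums, these results place the boundary for chains between $\sqrt{2\log(n/L)/L}$ and $\sqrt m$ times that value. In \cite{ACD}, a sharp rate is found for very small connected clusters. In \cite{ACHZ,CZ}, the threshold for a path that crosses a planar lattice is located up to logarithmic factors. In \cite{AL}, the path is a Markov chain with a known law, and the error exponent is bounded. Closest to our method is \cite{RMV}, on the sequential detection of an anomaly that may jump freely between sensors. Its authors use the mixture of sensor positions that is nearest to the noise in Kullback--Leibler divergence. With free jumps, this is an optimization over a single column. Good continuation couples all the columns, and the optimization must be over laws of whole paths.

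In this paper, we show that for fixed $m$ and $L=o(n)$ the smallest possible sum of the type-I error and the worst-case type-II error is
\begin{equation}\label{eq:intro}
\Phi\left(\frac{\log(n/L)-L\,I(\mu)}{\sqrt{L\,V(\mu)}}\right)+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function and $I,V$ are defined in Section \ref{sec:model}. The result has three features. First, it is exact: it gives the boundary, the width of the transition and the risk inside it. Second, the boundary is well below the conditions of \cite{NCH}. Every fixed $\mu>0$ is detectable once the length passes $\log n/I(\mu)$, and a chain of length $n^\alpha$, $0<\alpha<1$, has boundary $\sqrt{2m(1-\alpha)n^{-\alpha}\log n}$. Third, \eqref{eq:intro} is attained in linear time without knowledge of $L$ or $\mu$. We know of no earlier formula for the minimax risk of this problem when $m>C+1$, that is, when the continuation constraint is active.

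Formula \eqref{eq:intro} has the form of the normal approximations of information theory \cite{Strassen,PPV}. The difficulty here is that the least favorable path law is not explicit and is not known in advance to be ergodic. Equally hard chains might give the test statistic different variances, and the limit need not then be normal. Our main step, Lemma \ref{lem:rigid}, excludes this with a polynomial error bound. Its proof is a quantitative version of Landau's argument against coexisting phases in one dimension \cite{LL} (see also \cite{Bowen}), iterated by the hole-filling device of \cite{Widman}. We also borrow the optimality condition for divergence minimizers \cite{Csiszar,RMV}, sparse families of intervals \cite{ADH,CW}, the truncated second moment method \cite{IS}, and the quadratic statistic of \cite{CZ}, which goes back to \cite{Lacoin}.

Section \ref{sec:model} gives the model and the algorithm. Section \ref{sec:asym} states the error bounds and their optimality. Section \ref{sec:num} compares the boundary numerically with \cite{NCH}. Section \ref{sec:ext} treats a growing number of rows. All proofs are in the Appendix.

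\section{Statistical model}\label{sec:model}
We first define the risk and the two rates $I$ and $V$. We then describe a two-step test and count its operations.

\subsection{Model and Notations}
Fix integers $m,C\ge1$. A \emph{shape} of length $k$ is an element of
\[
\Gamma_k=\{\gamma\in\{1,\dots,m\}^k:\ |\gamma_{t+1}-\gamma_t|\le C\text{ for }1\le t<k\}.
\]
A \emph{chain} of length $L$ is a set of pixels $\mathcal L=\{(\gamma_t,j+t):1\le t\le L\}$ with $\gamma\in\Gamma_L$ and $0\le j\le n-L$. The pixel values $X_{i,j}$ are independent and normal with variance one. Under $\mathbb H_0$ all means are zero. Under $\mathbb H_1$ the mean is $\mu>0$ on an unknown chain and zero elsewhere. The minimax risk is
\[
R^*(L,\mu)=\inf_T\Big\{\Pp_0(T=1)+\max_{|\mathcal L|=L}\Pp_{\mathcal L,\mu}(T=0)\Big\},
\]
where $T$ ranges over all tests, possibly randomized, and $T=1$ means rejection. Put
\[
N=mn,\qquad H=\log N,\qquad h=\log(n/L).
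\]
We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Implied constants depend only on $m$ and $C$.

Consider an image with exactly $k$ columns, and let $\Pp_\gamma$ be its law when it contains the shape $\gamma\in\Gamma_k$. A \emph{prior} is a probability $\pi$ on $\Gamma_k$. Under $\Pp_\pi$ we draw $\gamma$ from $\pi$ and then $X$ from $\Pp_\gamma$. The likelihood ratios and the divergence from the noise are
\[
Z_\gamma=\exp\Big(\mu\sum_{t=1}^kX_{\gamma_t,t}-\frac{k\mu^2}2\Big),\qquad
Z_\pi=\sum_\gamma\pi(\gamma)Z_\gamma,\qquad K(\pi)=\E_\pi\log Z_\pi .
\]
The function $K(\pi)=\E_0Z_\pi\log Z_\pi$ is continuous and strictly convex. Let $\pi_k$ be its minimizer, and set
\[
D_k=K(\pi_k),\qquad f_k=\log Z_{\pi_k},\qquad v_k(\gamma)=\Var_\gamma f_k,\qquad \bar v_k=\E_{\pi_k}v_k(\gamma).
\]
Let $\lambda\le2C+1$ be the largest eigenvalue of the $m$-by-$m$ matrix with entries $1\{|i-i'|\le C\}$.

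\begin{lemma}\label{lem:rates}
The limits $I(\mu)=\lim_kD_k/k$ and $V(\mu)=\lim_k\bar v_k/k$ exist, and $|D_k-kI|\lesssim\min(1,\mu^2)$ for all $k$. Moreover,
\[
\max\Big\{\frac{\mu^2}{2m},\ \frac{\mu^2}2-\log\lambda\Big\}\le I\le\frac{\mu^2}2,\qquad \frac{I^2}{\mu^2}\le V\le\mu^2 .
\]
As $\mu\to0$, $I=\mu^2/(2m)+O(\mu^4)$ and $V\sim\mu^2/m$. As $\mu\to\infty$, $I=\mu^2/2-\log\lambda+o(1)$ and $V\sim\mu^2$.
\end{lemma}

Thus a finite convex program gives $I$ within $O(1/k)$.

\subsection{Algorithm}
Call a statistic $F$ a \emph{score} if $\E_0e^F=1$. The score $f_k$ has mean at least $D_k$ under every shape, but its variance may depend on the shape. We therefore add a second score for the shapes on which that variance is unusual.

\begin{definition}\label{def:score}
Given $k$ and $\mu$, put $s=k\mu^2$ and
\[
\mathcal B_k=\{\gamma\in\Gamma_k:\ |v_k(\gamma)-\bar v_k|>s/\log(2+s)\}.
\]
Let $f_k'=\log Z_{\pi'}$, where $\pi'$ minimizes $K$ among priors on $\mathcal B_k$. If $\mathcal B_k$ is empty, let $f'_k=f_k$. Define the score
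\[
F_{k,\mu}=\log\big((1-H^{-1})e^{f_k}+H^{-1}e^{f'_k}\big).
\]
\end{definition}

A \emph{design} is a pair of integers $(\ell,S)$ with $1\le\ell<H^{1.6}$ and $H\le S\le H^2$. It is a guess at $(L,L\mu^2)$. Given a design and a window of $\ell$ consecutive columns, cut the window by a fixed rule into
\begin{equation}\label{eq:r}
r=\min\{\ell,\lceil H^{0.45}+\ell H^{-0.9}\rceil\}
\end{equation}
consecutive pieces whose lengths $k_1,\dots,k_r$ differ by at most one. Let $W$ be the sum over $j$ of $F_{k_j,\sqrt{S/\ell}}$ evaluated on the $j$th piece.

Long chains are handled by column sums. For an interval $A$ of columns, put $G(A)=(m|A|)^{-1/2}\sum_{j\in A}\sum_iX_{i,j}$. Fix a sequence $\omega_n\to\infty$, as slow as desired, with $1\le\omega_n\le\frac12\log n$. For each integer $i$ with $\lfloor\omega_n\rfloor\le i\le\log(n/H^{1.6})$, let $\mathcal A_i$ consist of the intervals $(a,a']\subset(0,n]$ of length at most $ne^{-i}$ whose endpoints are multiples of $d_i=\lceil ne^{-i}i^{-3/4}\rceil$. Then $|\mathcal A_i|\le i^{3/2}e^i$. With $\theta=1/(64m)$, the test $T_n$ is as follows.

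\begin{itemize}
\item \textbf{Step I:} Reject $\mathbb H_0$ if $G(A)>\sqrt{2i+7\log i}$ for some $i$ and some $A\in\mathcal A_i$. Otherwise, mark every dyadic interval $A$ with $|A|<H^{1.6}$ and $G(A)>\frac14\sqrt{H/m}$. Reject if there are more than $N^{1-\theta}$ marks.
\item \textbf{Step II:} For each design $(\ell,S)$, compute $W$ on every window of length $\ell$ that contains a marked interval. Reject if some $W$ exceeds $H+4\log H$. Otherwise accept $\mathbb H_0$.
\end{itemize}

\subsection{Computation cost}
The priors in Definition \ref{def:score} do not depend on the data. We regard them as tabulated in advance and count the operations made on the image, with unit cost for arithmetic, $\exp$ and $\log$.

After one pass of cumulative sums, each $G(A)$ costs $O(1)$. There are at most $2n$ dyadic intervals, and $\sum_i|\mathcal A_i|\lesssim nH^{-0.1}$. Hence Step I costs $O(n)$. By \eqref{eq:r}, each piece has at most $\lceil H^{0.9}\rceil$ columns, so it carries $e^{O(H^{0.9})}=N^{o(1)}$ shapes. Therefore the table has size $N^{o(1)}$, and each $W$ costs $N^{o(1)}$. Each mark leads to $H^{O(1)}$ values of $W$, so Step II costs $N^{1-\theta+o(1)}$. The total is $O(n)$ for every input.

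\section{Asymptotic properties}\label{sec:asym}
Here $n\to\infty$ with $m$ and $C$ fixed. Every $o(1)$ is uniform over $\mu>0$ and $1\le L\le ne^{-\omega_n}$. A suitable $\omega_n$ covers any given sequence $L=o(n)$. Write
\begin{equation}\label{eq:z}
z=z(L,\mu)=\frac{h-L\,I(\mu)}{\sqrt{L\,V(\mu)}} .
\end{equation}

\subsection{Behavior under $\mathbb H_0$}
\begin{theorem}\label{th:null}
$\Pp_0(T_n=1)\to0$.
\end{theorem}

\subsection{Asymptotic behavior under $\mathbb H_1$}
The next lemma says that all nearly least favorable priors produce the same variance.

\begin{lemma}\label{lem:rigid}
There is a constant $\beta>0$ with the following property. If $S=\ell\mu^2\ge1$ and a prior $\pi$ on $\Gamma_\ell$ satisfies $K(\pi)\le D_\ell+S^{1/6}$, then
\[
\E_\pi|v_\ell(\gamma)-\ell V|\lesssim S^{1-\beta}.
\]
\end{lemma}

Consequently $f'_k$ has a substantially larger mean than $D_k$ on $\mathcal B_k$. A chain with many pieces in $\mathcal B_k$ is found because of this gain. For every other chain, a central limit theorem applies with variance $LV$.

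\begin{theorem}\label{th:alt}
$\max_{|\mathcal L|=L}\Pp_{\mathcal L,\mu}(T_n=0)\le\Phi(z)+o(1)$.
\end{theorem}

\subsection{Asymptotical optimality}
Our main theorem states that no test does better, even if it knows $L$ and $\mu$.

\begin{theorem}\label{th:main}
$R^*(L,\mu)=\Phi(z)+o(1)$, and $T_n$ attains this risk up to $o(1)$.
\end{theorem}

Since $I\asymp V\asymp\mu^2$, substituting Lemma \ref{lem:rates} into \eqref{eq:z} gives the following.

\begin{corollary}
Let $L=o(n)$.
\begin{enumerate}
\item Asymptotically powerful tests exist, that is, $R^*\to0$, if and only if $(LI(\mu)-h)/\sqrt h\to+\infty$. Also, $R^*\to1$ if and only if this ratio tends to $-\infty$.
\item If $\mu>0$ and $t\in\mathbb R$ are fixed and $L=\big(\log n+t\sqrt{(V/I)\log n}\big)/I+O(1)$, then $R^*\to\Phi(-t)$.
\item Put $\mu^*=\sqrt{2h/L}$ if $L=o(\log n)$, and $\mu^*=\sqrt{2mh/L}$ if $L/\log n\to\infty$. Then $R^*(L,t\mu^*)$ tends to $1$ for fixed $0<t<1$ and to $0$ for fixed $t>1$.
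\end{enumerate}
\end{corollary}

\begin{remark}
The test $T_n$ is nondecreasing in every pixel value. It therefore detects a longer chain whenever it detects a sub-chain, which covers the case of \cite{NCH} with $L\asymp n$ and constant $\mu$. For $L\asymp n$ the exact condition is elementary: $n\mu^2\to\infty$ is necessary even for a known chain, and it suffices for the sum of all pixels.
\end{remark}

\section{Numerical study}\label{sec:num}
Take $m=10$ and $C=1$, so that $\lambda=1+2\cos(\pi/11)$. By Lemma \ref{lem:rates}, a mean on the boundary $LI(\mu)=h$ is at most
\[
\bar\mu=\min\big\{\sqrt{2mh/L},\ \sqrt{2h/L+2\log\lambda}\big\}.
\]
Table \ref{tab} compares $\bar\mu$, rounded up, with the detectable means tabulated in \cite{NCH}. Both rows evaluate asymptotic conditions and are not simulations. The error terms in our proofs decay slowly, so we make no claim about the risk of $T_n$ at these image sizes.

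\begin{table}[htbp]
\caption{Detectable means for $m=10$ and $C=1$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$n$&$10^6$&$10^8$&$10^8$&$10^8$&$10^8$\\
$L$&$\sqrt n$&$\sqrt n$&$100\log n$&$10\log n$&$\log n$\\\hline
\cite{NCH}&1.33&1.33&1.61&1.75&1.98\\
$\bar\mu$&0.38&0.14&0.35&1.20&1.96\\\hline
\end{tabular}
\end{table}

\section{Extension}\label{sec:ext}
We call the case of fixed $m$ the \emph{strip setting}. In the \emph{tall setting}, $C$ and $\mu_0>0$ are fixed, $\mu\ge\mu_0$, and $N\to\infty$ with $m\ge(\log n)^2$. Then $m/H\to\infty$. Implied constants now depend only on $C$ and $\mu_0$. Shapes are taken up to vertical translation:
\[
\Gamma_k=\{\gamma\in\mathbb Z^k:\ \gamma_1=0,\ |\gamma_{t+1}-\gamma_t|\le C\}.
\]
The definitions of $K,D_k,f_k,v_k,\bar v_k$ and $F_{k,\mu}$ are unchanged, with rows indexed by $\mathbb Z$.

\begin{theorem}\label{th:tall}
In the tall setting, $I_\infty(\mu)=\lim D_k/k$ and $V_\infty(\mu)=\lim\bar v_k/k$ exist and are of order $\mu^2$. Uniformly over $\mu\ge\mu_0$ and $1\le L\le n$,
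\[
R^*(L,\mu)=\Phi\left(\frac{\log(mn)-L\,I_\infty(\mu)}{\sqrt{L\,V_\infty(\mu)}}\right)+o(1).
\]
The test below has vanishing type-I error and attains this risk with $O(N\log N)$ operations.
\end{theorem}

Column sums are too weak here, so we mark with the quadratic statistic of \cite{CZ}. Divide the columns into \emph{slabs} of $b$ columns, where $b=b(C,\mu_0)$ is given by Lemma \ref{lem:box}. In each slab, \emph{box} $y\in\mathbb Z$ consists of the pixels with row in $[(y-1)Cb,(y+2)Cb)$. For pixels $p,q$, let $a_{pq}=1/d$ if their columns differ by $d\ge1$ and their rows by at most $Cd$, and let $a_{pq}=0$ otherwise. A box is \emph{significant} if
\[
Q=\sum_{\{p,q\}\subset\text{box}}a_{pq}X_pX_q>\frac{\mu_0^2}2\sum_{d=1}^{b-1}\frac{b-d}d .
\]
A \emph{coarse path} is a sequence of boxes in consecutive slabs whose indices change by at most $3$ at each step. Put $\eta=1/(16\log(2C+1))$ and $\theta=\eta/(4b)$.

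\begin{itemize}
\item \textbf{Step I:} Mark a pixel $p$, in row $x$, in either of two cases.

(M1) Some chain of length $\ell\le\eta H$ starting at $p$ has pixel sum at least $\sqrt{\ell H}/2$.

(M2) At least half the boxes are significant on some coarse path of $\lfloor\eta H/b\rfloor-1$ boxes that starts in the first slab wholly to the right of $p$, at an index within $1$ of $\lfloor x/(Cb)\rfloor$.

Reject if there are more than $N^{1-\theta}$ marks.
\item \textbf{Step II:} For each marked $p$ and each design $(\ell,S)$ that fits in the image, cut the $\ell$ columns starting at $p$ as in \eqref{eq:r}. Let $X^{j,x}$ be the data in piece $j$, with rows read modulo $m$ and row $x$ relabeled $0$. Compute
\[
W=\max_{x_2,\dots,x_r}\sum_{j=1}^rF_{k_j,\sqrt{S/\ell}}(X^{j,x_j})-r\log\big(2C\lceil H^{0.9}\rceil+1\big),
\]
where $x_1$ is the row of $p$ and $|x_{j+1}-x_j|\le Ck_j$. Reject if some $W$ exceeds $H+4\log H$. Otherwise accept.
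\end{itemize}

Dynamic programming over the starting point and the length carries out Step I in $O(NH)$ operations. Dynamic programming over $(j,x_j)$ gives each $W$ in $N^{o(1)}$ operations, so Step II costs $o(N)$.

\section{Conclusion}
Two rates, $I$ and $V$, determine the asymptotic minimax risk of detecting a chain with good continuation, and a fast adaptive test attains that risk. The result covers all $\mu>0$ and $L=o(n)$ for fixed $m$, and all means bounded away from zero for $m\ge(\log n)^2$. It does not cover heights that grow more slowly than this, or vanishing means in tall images.

\appendices
\section*{Appendix}
We treat the strip and tall settings together. In the tall setting, $I,V,h$ stand for $I_\infty,V_\infty,H$, and $T_n$ is the test of Section \ref{sec:ext}. Appendices \ref{app:facts} and \ref{app:cut} contain the tools. Lemmas \ref{lem:rigid} and \ref{lem:rates} are proved in Appendices \ref{app:rigid} and \ref{app:rates}. Appendices \ref{app:null}, \ref{app:lower} and \ref{app:alt} give the type-I bound, the lower bound and the type-II bound. These three bounds prove Theorems \ref{th:main} and \ref{th:tall}.

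\section{Preliminary facts}\label{app:facts}
Let $\pi$ be a prior on $\Gamma_k$ and $s=k\mu^2$. We write $\MI$ for mutual information and $\Ent$ for entropy.

(F1) If $\pi=\sum_jw_j\pi^j$ and $J$ is the mixture index, then $K(\pi)=\sum_jw_jK(\pi^j)-\MI(J;X)$. In particular, $K(\pi)=s/2-\MI(\gamma;X)$. This is the chain rule for divergence.

(F2) If $\pi$ minimizes $K$ among priors on a set $\mathcal B$, then $\E_\gamma\log Z_\pi\ge K(\pi)$ for all $\gamma\in\mathcal B$. Indeed, the difference is the derivative of $K$ at $\pi$ toward the point mass at $\gamma$.

(F3) The function $\log Z_\pi$ is convex in $X$. Its gradient is $\mu$ times the posterior mean of the indicator of the chain, so it is nondecreasing and $\sqrt s$-Lipschitz. By the Gaussian Poincar\'e and concentration inequalities, a $\sqrt s$-Lipschitz function has variance at most $s$ and fourth central moment $O(s^2)$ under every $\Pp_\gamma$.

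(F4) For a score $F$, we have $\E_\pi F\le K(\pi)$ and $\E_\pi|\log Z_\pi-F|\le K(\pi)-\E_\pi F+2$. To see this, put $\Xi=\log Z_\pi-F$ and use $\E_\pi e^{-\Xi}=1$, Jensen's inequality and $|\Xi|\le\Xi+2e^{-\Xi}$.

(F5) Let $A,A'$ be functions of $(\gamma,X)$ that are $\sqrt s$-Lipschitz in $X$. If $\E_\pi|A-A'|\le\mathcal E$, then
\[
\E_\pi|\Var_\gamma A-\Var_\gamma A'|\lesssim\mathcal E^{1/3}s^{5/6}.
\]
Indeed, let $\Xi=A-A'-\E_\gamma(A-A')$. The left side is at most $2\sqrt s\,\|\Xi\|_2$, and $\|\Xi\|_2\le\|\Xi\|_1^{1/3}\|\Xi\|_4^{2/3}\lesssim\mathcal E^{1/3}s^{1/3}$ by H\"older's inequality and (F3).

(F6) $\E_\pi|\log Z_\pi-\log Z_\gamma|\le2\log|\Gamma_k|$, since the difference equals $\log\pi(\gamma)-\log\Pp_\pi(\gamma\mid X)$.

By symmetry, $\pi_1$ is uniform and $v_1$ is constant. In particular, $\mathcal B_1$ is empty.

\section{Cutting and gluing chains}\label{app:cut}
The first lemma is needed only in the tall setting. A chain that enters a slab in row $x$ and crosses it stays in box $\lfloor x/(Cb)\rfloor$. We call this its \emph{own} box. The indices of its own boxes change by at most $1$ per slab. A box whose index differs from the own index by at least $3$ misses the chain.

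\begin{lemma}\label{lem:box}
In the tall setting, $b$ can be chosen so that the following hold for all $\mu\ge\mu_0$.

(a) Fix $u$ boxes in distinct slabs. If they contain only noise, the probability that at least half are significant is at most $50^{-u}$. If they are own boxes, the probability that at most half are significant is at most $50^{-u}$.

(b) $\liminf_kD_k/k\ge(\log2)/(2b)$.

(c) $\Ent(\gamma_{a+1}\mid X_{\le a})\lesssim1$ for every prior and every $a$, where $X_{\le a}$ denotes the first $a$ columns.
\end{lemma}
\begin{IEEEproof}
(a) The moment calculation is that of \cite{CZ}, for general $C$. In a noise box, $Q$ has mean zero and variance $\sum a_{pq}^2=O(b^2\log b)$. In an own box, its mean is $\mu^2\sum_{d<b}(b-d)/d\sim\mu^2b\log b$, and its variance has the extra term $\mu^2\sum_p(\sum_{q\in\mathcal L}a_{pq})^2$. If $p$ is at vertical distance $x<3Cb$ from the chain, only column distances $d\ge x/(2C)$ contribute to the inner sum. That sum is thus $O(1+\log(3Cb/(x+1)))$, and the extra term is $O(\mu^2b^2)$. These bounds also hold for boxes truncated by the edge of the image. By Chebyshev's inequality, for large $b$ both kinds of box are misclassified with probability at most $10^{-4}$. Independence across slabs gives the bound $2^u(10^{-4})^{u/2}=50^{-u}$.

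(b) Let $u=\lfloor k/b\rfloor\ge1$. Consider the event that at least half the boxes are significant on some coarse path of $u$ boxes from index $0$. Its null probability is at most $(7/50)^u\le2^{-u}$, and its probability under any prior is at least $1/2$. Data processing gives $D_k\ge(u/2-1)\log2$.

(c) Let $t=\lfloor a/b\rfloor$. The case $t=0$ is trivial. Let $y_1=0,y_2,\dots,y_t$ be the own indices. Let $\hat y$ be a coarse path from $0$ with the largest number of significant boxes in these $t$ slabs. Let $t-u$ be the last slab in which $|\hat y_j-y_j|\le2$. Then $|\hat y_t-y_t|\le2+4u$.

Following $\hat y$ up to slab $t-u$ and $y$ afterwards gives a coarse path. Hence $\hat y$ has at least as many significant boxes as $y$ in the last $u$ slabs, where its boxes miss the chain. There are at most $5\cdot7^u$ choices for these boxes. By (a), each value $u\ge1$ has probability at most $6(7/50)^u$. Thus $\E_\gamma|\gamma_{a+1}-Cb\hat y_t|\lesssim1$ for every $\gamma$. An integer variable with bounded absolute mean has bounded entropy, which proves (c).
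\end{IEEEproof}

To \emph{cut} a shape is to divide its columns into consecutive pieces. We write $\gamma^j$ and $X^j$ for the shape and the data in piece $j$. In the tall setting both are translated vertically so that the piece starts in row $0$. Given $\gamma$, the $X^j$ are independent with laws $\Pp_{\gamma^j}$.

We also \emph{glue} shapes. In the tall setting, start each shape in the row where the previous one ends, and put $g=0$. In the strip setting, put $g=m$ and require lengths at least $g$. In each shape that has a successor, keep the first of its last $m$ entries. From there, move by unit steps to the first row of the successor and stay in that row. In both settings, gluing changes at most the last $g$ columns of each shape.

\begin{lemma}\label{lem:cut}
There is $c_0\lesssim\min(1,\mu^2)$ with the following properties.

(a) If a prior $\pi$ is cut into pieces with laws $\pi^1,\dots,\pi^r$, then $\sum_jK(\pi^j)\le K(\pi)+c_0r$.

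(b) If $\pi$ is obtained by gluing independent shapes with laws $\pi^1,\dots,\pi^r$, then $K(\pi)\le\sum_jK(\pi^j)+c_0r$.
\end{lemma}
\begin{IEEEproof}
By (F1), these are statements about $\MI(\gamma;X)$.

In the strip setting, the noise is independent across columns, so $\MI(\gamma;X)\le\sum_j\MI(\gamma^j;X^j)$. This is (a). One column carries information at most $\min(\log m,\mu^2/2)$. Deleting the last $m$ columns of a shape therefore loses at most $c_0=m\min(\log m,\mu^2/2)$. The remaining parts are independent and are unchanged by gluing, so their informations add. This proves (b).

In the tall setting, cut after column $a$. Then
\begin{align*}
\MI(\gamma;X)&\le\MI(\gamma;X_{\le a})+\Ent(\gamma_{a+1}\mid X_{\le a})+\MI(\gamma;X^2\mid X_{\le a},\gamma_{a+1})\\
&\le\MI(\gamma^1;X^1)+O(1)+\MI(\gamma^2;X^2).
\end{align*}
We used Lemma \ref{lem:box}(c) and $\MI(\gamma,X_{\le a};X^2)=\MI(\gamma^2;X^2)$. Induction gives (a). For (b), the earlier shapes determine where piece $j$ starts and are independent of $(\gamma^j,X^j)$. Hence $\MI(\gamma^j;X\mid\gamma^1,\dots,\gamma^{j-1})\ge\MI(\gamma^j;X^j)$. Sum over $j$.
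\end{IEEEproof}

By (a), $D_k-2c_0$ is superadditive. So $I=\lim D_k/k$ exists and $D_k\le kI+2c_0$. Gluing copies of $\pi_k$ gives $kI\le D_k+c_0$ for $k\ge g$. For $k<g$, this inequality follows from $I\le\mu^2/2$ and the one-column bound. Therefore
\begin{equation}\label{eq:D}
|D_k-kI|\lesssim\min(1,\mu^2).
\end{equation}
Define the \emph{excess} of a prior on $\Gamma_\ell$ by $\Delta(\pi)=K(\pi)-D_\ell\ge0$. By Lemma \ref{lem:cut} and \eqref{eq:D}, we can fix an integer constant $c\ge\max(g,1)$ such that
\begin{equation}\label{eq:cutglue}
\sum_j\Delta(\pi^j)\le\Delta(\pi)+cr\ \text{ when cutting},\qquad
\Delta(\pi)\le\sum_j\Delta(\pi^j)+cr\ \text{ when gluing}.
\end{equation}

Next fix a length $k$, and call consecutive pieces of this length \emph{blocks}. A law $\nu$ on infinite shapes is \emph{$k$-stationary} if deleting the first block preserves it. Let $\nu_\ell$ be the law of the first $\ell$ columns. The \emph{cost} of $\nu$ is $\delta(\nu)=\limsup_r\Delta(\nu_{rk})/r$. For $\phi:\Gamma_k\to[0,1]$, let $\nu(\phi)$ be its mean on the first block, and let $\bar\phi$ be its average over the blocks of a finite shape.

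\begin{lemma}\label{lem:stat}
(a) If $\nu$ is $k$-stationary, then $\Delta(\nu_{rk})\le r\delta(\nu)+c$ for all $r$.

(b) For every prior $\pi$ on $\Gamma_{uk}$ with $u\ge g$, there is a $k$-stationary $\nu$ with $\delta(\nu)\le(\Delta(\pi)+c)/u$ and $|\nu(\phi)-\E_\pi\bar\phi|\le g/u$.

(c) There is a $1$-stationary law $\nu^*$ with $\Delta(\nu^*_\ell)\le c$ for all $\ell$.
\end{lemma}
\begin{IEEEproof}
(a) Cutting gives $j\Delta(\nu_{rk})\le\Delta(\nu_{jrk})+cj$. Divide by $j$ and let $j\to\infty$.

(b) Glue infinitely many independent copies of $\pi$. Then delete a number of initial blocks that is uniform on $\{0,\dots,u-1\}$. The result is $k$-stationary, and at most $g$ of every $u$ blocks were changed. For each value of the deleted number, the first $r$ blocks form a piece of a gluing of $\lceil r/u\rceil+2$ copies. By \eqref{eq:cutglue}, their excess is at most $(r/u+3)(\Delta(\pi)+c)+3c$. Convexity gives the same bound for the mixture.

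(c) Apply (b) with $k=1$ and $\pi=\pi_u$. By (a), the resulting law has $\Delta(\nu_\ell)\le c\ell/u+c$. The space of infinite shapes is compact and $K$ is continuous, so we may take a weak limit point as $u\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{lem:add}
Cut a prior $\pi$ on $\Gamma_\ell$ into pieces of lengths $k_1,\dots,k_r$. Put $S=\ell\mu^2$, $Y_j=f_{k_j}(X^j)$ and $\mathcal E=\Delta(\pi)+r\log(2+S)$. There are functions $\tilde Y_j$ of $X$ alone, not depending on $\pi$, such that
\begin{align}
\sum_j\E_\pi|\E_\gamma Y_j-k_jI|+\sum_j\E_\pi|\tilde Y_j-Y_j|+\E_\pi\Big|f_\ell-\sum_jY_j\Big|&\lesssim\mathcal E,\label{eq:add1}\\
\E_\pi\Big|v_\ell(\gamma)-\sum_jv_{k_j}(\gamma^j)\Big|&\lesssim\mathcal E^{1/3}S^{5/6}.\label{eq:add2}
\end{align}
\end{lemma}
\begin{IEEEproof}
In the strip setting, take $\tilde Y_j=Y_j$ and $\tau=0$. In the tall setting, let $e^{\tilde Y_j}$ be the average of $e^{f_{k_j}}$ on piece $j$ over all starting rows in $[-C\ell,C\ell]$, and take $\tau=\log(2C\ell+1)\lesssim\log(2+S)$. In both cases $\sum_j\tilde Y_j$ is a score and $\tilde Y_j\ge Y_j-\tau$.

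The quantities $\tilde Y_j-Y_j+\tau$ and $\E_\gamma Y_j-D_{k_j}$ are nonnegative, the latter by (F2). By (F4) and \eqref{eq:D}, their total expectation is at most $K(\pi)-\sum_jD_{k_j}+r\tau\lesssim\mathcal E$. This bounds the first two terms of \eqref{eq:add1}. It also shows that $K(\pi)-\E_\pi\sum_j\tilde Y_j\lesssim\mathcal E$. By (F2), $K(\pi)-\E_\pi f_\ell\le\Delta(\pi)$. So by (F4), both $f_\ell$ and $\sum_j\tilde Y_j$ are within $O(\mathcal E)$ of $\log Z_\pi$ in $L^1(\Pp_\pi)$. This bounds the third term. Finally, (F5) and conditional independence give \eqref{eq:add2}.
\end{IEEEproof}

Put $V_k=\E_{\nu_k^*}v_k\in[0,k\mu^2]$. Apply \eqref{eq:add2} to $\nu^*_{a+a'}$, using the trivial bound when $(a+a')\mu^2\le1$. We get
\[
|V_{a+a'}-V_a-V_{a'}|\lesssim((a+a')\mu^2)^{6/7}.
\]
By a theorem of de Bruijn and Erd\H{o}s \cite{BE}, if a nonnegative sequence satisfies $V_{a+a'}\le V_a+V_{a'}+\psi(a+a')$, with $\psi\ge0$ nondecreasing and $\sum_k\psi(k)/k^2<\infty$, then $V_k/k$ converges. We take this limit as $V$, and identify it with $\lim\bar v_k/k$ in Appendix \ref{app:rates}. Telescoping along $k,2k,4k,\dots$ gives, for all $k$,
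\begin{equation}\label{eq:V}
|V_k-kV|\lesssim(k\mu^2)^{6/7}.
\end{equation}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
We first prove a law of large numbers for the block variances. The idea is as follows. If two nearly optimal laws had different variances, we could switch from one to the other at a random column. Switching costs a bounded excess. But the data would reveal the switching column, and by (F1) this would push the divergence below its minimum.

\begin{lemma}\label{lem:lln}
There is a constant $\alpha>0$ with the following property. Let $s=k\mu^2$, $\phi=v_k/s$ and $1\le r\le s^{1/3}$. Every prior $\pi$ on $\Gamma_{rk}$ satisfies
\[
\E_\pi|\bar\phi-V_k/s|\lesssim\big((1+\Delta(\pi))/r\big)^\alpha .
\]
\end{lemma}
\begin{IEEEproof}
By (F3), $0\le\phi\le1$. Put $c_1=4c+4$.

\emph{Step 1: $\bar\phi$ can be estimated.} Let $r\le s^{1/3}$ and $\Delta(\pi)\le c_1$. With the notation of Lemma \ref{lem:add}, put
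\[
\xi_j=\frac{Y_j-\E_\gamma Y_j}{\sqrt s},\qquad\tilde\xi_j=\frac{\tilde Y_j-kI}{\sqrt s},\qquad U=\min\{1,\|\tilde\xi\|_2^2/r\}.
\]
Then $U$ is a function of $X$ that does not depend on $\pi$. Given $\gamma$, the $\xi_j$ are independent and centered, with variances $\phi(\gamma^j)$ and bounded fourth moments. So $\min\{1,\|\xi\|_2^2/r\}$ is within $O(r^{-1/2})$ of $\bar\phi$ in $L^1$. This function of $\xi$ is $2r^{-1/2}$-Lipschitz, and \eqref{eq:add1} gives $\E_\pi\|\xi-\tilde\xi\|_1\lesssim r\log(2+rs)/\sqrt s\lesssim1$. Hence
\begin{equation}\label{eq:U}
\E_\pi|U-\bar\phi|\lesssim r^{-1/2}.
\end{equation}

\emph{Step 2: splitting at the median.} For $x>0$, let $a_-(x)$ and $a_+(x)$ be the infimum and supremum of $\nu(\phi)$ over $k$-stationary laws of cost at most $x$. The intervals $[a_-(x),a_+(x)]$ increase with $x$, and they all contain $\nu^*(\phi)=V_k/s$. Let $w(x)=a_+(x)-a_-(x)\le1$.

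Take a prior $\pi$ on $\Gamma_{uk}$ with $u\ge g$. Let $d$ be the mean absolute deviation of $\bar\phi$ from a median. Write $\pi=(\pi^++\pi^-)/2$, where $\bar\phi$ is at least the median under $\pi^+$ and at most the median under $\pi^-$. Then
\[
\E_{\pi^\pm}\bar\phi=\E_\pi\bar\phi\pm d,\qquad \E_\pi|\bar\phi-\E_\pi\bar\phi|\le2d .
\]
By (F1), $\Delta(\pi^\pm)\le2\Delta(\pi)+2\log2$. Apply Lemma \ref{lem:stat}(b) to $\pi^\pm$. With $y=(2\Delta(\pi)+2+c)/u$, we obtain
\begin{equation}\label{eq:median}
a_-(y)-g/u\le\E_\pi\bar\phi-d\le\E_\pi\bar\phi+d\le a_+(y)+g/u .
\end{equation}

\emph{Step 3: switching between extreme laws.} Fix an integer $M$ with $\log M\ge2(c_1+1)$. Let $r=Mu\le s^{1/3}$ with $u\ge c$. Choose $k$-stationary laws $\nu^\pm$ of cost at most $1/r$ such that $t_\pm=\nu^\pm(\phi)$ is within $1/u$ of $a_\pm(1/r)$. By Lemma \ref{lem:stat}(a), any run of at most $r$ blocks of either law has excess at most $1+c$. Put $\chi=w(c_1/u)-w(1/r)$, so that $|a_\pm(c_1/u)-a_\pm(1/r)|\le\chi$. For a run of $u$ blocks of $\nu^\pm$, inequality \eqref{eq:median} gives $d\le\chi+(g+1)/u$. Therefore, on such a run,
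\begin{equation}\label{eq:run}
\E|\bar\phi-t_\pm|\le2\chi+O(1/u).
\end{equation}

For $0\le J<M$, let $\sigma_J$ be the law obtained by gluing $Ju$ blocks of $\nu^+$ to an independent run of $(M-J)u$ blocks of $\nu^-$. By \eqref{eq:cutglue}, $\Delta(\sigma_J)\le c_1$. Gluing changes at most $g$ blocks. Hence \eqref{eq:U} and \eqref{eq:run} give
\begin{equation}\label{eq:decode}
\E_{\sigma_J}\big|U-t_--(t_+-t_-)J/M\big|\le2\chi+O(u^{-1/2}).
\end{equation}
Now draw $J$ uniformly. The mixture has nonnegative excess, so (F1) gives $\MI(J;X)\le c_1$. By Fano's inequality, every estimator of $J$ errs with probability at least $1-(c_1+\log2)/\log M\ge1/2$. If $t_+>t_-$, estimate $J$ by minimizing the absolute value in \eqref{eq:decode}. An error forces that absolute value to be at least $(t_+-t_-)/(2M)$ at the true $J$. By Markov's inequality,
\[
t_+-t_-\le8M\chi+O(u^{-1/2}).
\]
This is trivially true if $t_+\le t_-$. Since $w(1/r)\le t_+-t_-+2/u$, substituting the definition of $\chi$ and rearranging gives
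\begin{equation}\label{eq:hole}
w\big(1/(Mu)\big)\le\varrho\,w(c_1/u)+O(u^{-1/2}),\qquad\varrho=\frac{8M}{8M+1}<1 .
\end{equation}

\emph{Step 4: iteration.} Put $B=c_1M$ and take $u=c_1B^i$ in \eqref{eq:hole}. Then $w(B^{-i-1})\le\varrho\,w(B^{-i})+O(B^{-i/2})$ whenever $i\ge0$ and $B^{i+1}\le s^{1/3}$. Choose $\alpha\in(0,1/2)$ with $B^{-\alpha}>\varrho$. Induction and the monotonicity of $w$ give $w(x)\lesssim x^\alpha$ for all $x\ge s^{-1/3}$.

Now let $r$ and $\pi$ be as in the statement. The case $r<g$ is trivial. Otherwise apply \eqref{eq:median} with $u=r$, noting that $y\ge1/r\ge s^{-1/3}$. Both $d$ and $|\E_\pi\bar\phi-V_k/s|$ are at most $w(y)+g/r$. This proves the lemma.
\end{IEEEproof}

We now prove Lemma \ref{lem:rigid}, in both settings. Since $v_\ell$ and $\ell V$ lie in $[0,S]$, we may assume that $S$ is large. Put $r=\lfloor S^{1/5}\rfloor$.

Suppose that $\ell\le r^2$. Cut into single columns, on which $v_1=V_1$ is constant. The error in \eqref{eq:add2} is $O(S^{29/30}\log S)$. Since $\mu^2\ge S^{3/5}$, \eqref{eq:V} gives $\ell|V_1-V|\lesssim S\mu^{-2/7}\le S^{1-3/35}$.

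Suppose that $\ell>r^2$. Cut into $r$ blocks of length $k=\lfloor\ell/r\rfloor$ and a remainder of fewer than $r$ columns. The error in \eqref{eq:add2} is $O(S^{9/10}\log S)$. The remainder contributes at most $r\mu^2\le S/r$ to the sum of variances and to $\ell V$. The $r$ blocks together have excess at most $S^{1/6}+2c$. Also $s=k\mu^2\asymp S^{4/5}$, so $r\le s^{1/3}$. Lemma \ref{lem:lln} and \eqref{eq:V} give
\[
\E_\pi\Big|\sum_{j=1}^rv_k(\gamma^j)-rkV\Big|\lesssim S^{1-\alpha/30}+Ss^{-1/7}.
\]
In both cases the total error is $O(S^{1-\beta})$ for a constant $\beta>0$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:rates}}\label{app:rates}
\emph{Statements valid in both settings.} The existence of $I$ and \eqref{eq:D} were proved above. Lemma \ref{lem:rigid} with $\pi=\pi_k$ gives
\begin{equation}\label{eq:vbar}
|\bar v_k-kV|\lesssim s^{1-\beta}\qquad(s=k\mu^2\ge1).
\end{equation}
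Hence $\bar v_k/k\to V$, and $V\le\mu^2$.

Let $e$ be the indicator of $\gamma$ divided by $\sqrt k$. Convexity gives $f_k(X)-f_k(X-\sqrt s\,e)\le\sqrt s\langle\nabla f_k(X),e\rangle$. Take $\E_\gamma$, and use (F2) and $\E_0f_k\le0$. We get $\E_\gamma\langle\nabla f_k,e\rangle\ge D_k/\sqrt s$. By Gaussian integration by parts, the left side is the covariance of $f_k$ and $\langle X,e\rangle$. Hence $v_k(\gamma)\ge D_k^2/s$ and $V\ge I^2/\mu^2$.

By (F5) and (F6), $|V_1-\mu^2|\lesssim\mu^{5/3}$. With \eqref{eq:V}, this gives $V\sim\mu^2$ as $\mu\to\infty$. By (F1), $s/2-\log|\Gamma_k|\le D_k\le s/2$. In the tall setting, this and Lemma \ref{lem:box}(b) give $I\asymp\mu^2$, and so $V\asymp\mu^2$.

\emph{The strip setting.} Here $k^{-1}\log|\Gamma_k|\to\log\lambda$, so $I\ge\mu^2/2-\log\lambda$. For the uniform prior,
\[
\MI(\gamma;X)\ge\log|\Gamma_k|-\sum_t\Ent(\gamma_t\mid\text{column }t).
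\]
As $\mu\to\infty$, the brightest pixel of a column identifies $\gamma_t$ with probability tending to one. By Fano's inequality, each of these entropies tends to zero uniformly. Thus $I=\mu^2/2-\log\lambda+o(1)$.

The linear score $\Lambda_k=(\mu/m)\sum_{i,t}X_{i,t}-s/(2m)$ has mean $s/(2m)$ and variance $s/m$ under every shape. By (F4), $I\ge\mu^2/(2m)$.

For the reverse bound, let $\pi$ be the Markov chain that starts uniformly, moves to each adjacent row with probability $1/3$, and otherwise stays. It is stationary. The column means are independent of the centered columns under both $\Pp_0$ and $\Pp_\pi$. Bound the divergence of the centered part by the logarithm of the second moment of its likelihood ratio. This gives
\[
K(\pi)\le\frac s{2m}+\log\E\exp\Big(\mu^2\sum_{t=1}^k\big(1\{\gamma_t=\gamma'_t\}-1/m\big)\Big),
\]
where $\gamma,\gamma'$ are independent with law $\pi$. The last term divided by $k$ tends to the logarithm of the Perron eigenvalue of the tilted transition matrix of $(\gamma_t,\gamma_t')$. This pair chain is irreducible and aperiodic, so the limit is analytic in $\mu^2$ near zero. Its value at zero is $0$. Its derivative there is the stationary mean of the summand, which is also $0$. Hence $I=\mu^2/(2m)+O(\mu^4)$.

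Finally, let $\mu\to0$ and $k=\lceil\mu^{-4}\rceil$, so that $s\to\infty$. Under $\nu_k^*$, both $f_k$ and $\Lambda_k$ have mean $K(\nu_k^*)-O(1)$. By (F4) and (F5), $|V_k-s/m|\lesssim s^{5/6}$. With \eqref{eq:V}, this gives $V\sim\mu^2/m$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:null}}\label{app:null}
In the strip setting, the families $\mathcal A_i$ cause a rejection with probability at most $\sum_{i\ge\lfloor\omega_n\rfloor}i^{3/2}e^i\cdot e^{-i}i^{-7/2}\to0$. A dyadic interval is marked with probability at most $e^{-H/(32m)}=N^{-2\theta}$.

In the tall setting, (M1) has probability at most $H(2C+1)^{\eta H}e^{-H/8}=HN^{-1/16}$ at each pixel. By Lemma \ref{lem:box}(a), (M2) has probability at most $3(7/50)^u$ with $u=\lfloor\eta H/b\rfloor-1$. The sum of these two bounds is at most $N^{-2\theta}$ for large $N$.

In both settings, Markov's inequality shows that there are more than $N^{1-\theta}$ marks with probability at most $2N^{-\theta}$.

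Each $W$ satisfies $\E_0e^W\le1$. In the strip setting it is a sum of independent scores. In the tall setting each piece score uses fewer than $m$ consecutive rows, so it remains a score when rows are read modulo $m$. The subtracted term is at least the logarithm of the number of sequences in the maximum. There are at most $NH^{3.6}$ statistics $W$, marked or not. So one of them exceeds $H+4\log H$ with probability at most $H^{-0.4}$. \hfill$\blacksquare$

\section{Proof of the lower bound in Theorems \ref{th:main} and \ref{th:tall}}\label{app:lower}
To prove uniformity, we argue along an arbitrary admissible sequence of parameters, passing to subsequences when cases are distinguished. Put $S=L\mu^2$, and fix a constant $\kappa$ with $I\ge2\mu^2/\kappa$. Since $h\to\infty$, $LI\le S/2$ and $LV\le S$,
\begin{equation}\label{eq:range}
z\to+\infty\ \text{ if }S\le1.5h,\qquad z\to-\infty\ \text{ if }S\ge\kappa h .
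\end{equation}
The risk $R^*$ is nonincreasing in $\mu$. Indeed, for $0<t<1$ and fresh noise $X'$, the map $X\mapsto tX+\sqrt{1-t^2}X'$ preserves $\Pp_0$ and replaces $\mu$ by $t\mu$. It is therefore enough to prove $R^*\ge\Phi(z)-o(1)$ when $1.5h\le S\le\kappa h$. In this range $LV\asymp S\asymp h$.

We first show that, under $\Pp_{\pi_L}$,
\begin{equation}\label{eq:clt}
(f_L-LI)/\sqrt{LV}\ \text{ converges in law to the standard normal.}
\end{equation}
Put $r=\lfloor S^{1/5}\rfloor$. If $L\le r$, then $\mu\to\infty$, so $LV\sim S$ and $LI=S/2-O(L)$. By (F6), $f_L$ is within $O(L)=o(\sqrt S)$ of $\log Z_\gamma$ in $L^1$. The latter is normal with mean $S/2$ and variance $S$, so \eqref{eq:clt} holds.

If $L>r$, cut into $r$ pieces whose lengths differ by at most one. Lemmas \ref{lem:add} and \ref{lem:rigid} give
\[
f_L-LI=\sum_j(Y_j-\E_\gamma Y_j)+o_P(\sqrt S),\qquad\sum_j\Var_\gamma Y_j=LV+o_P(S).
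\]
Given $\gamma$, the summands are independent. By (F3), their third absolute moments sum to $O(S^{3/2}r^{-1/2})$. The Berry--Esseen theorem, applied conditionally on $\gamma$, proves \eqref{eq:clt}.

Next choose $M$ disjoint regions, each of which holds every shape of length $L$. In the strip setting, use $M=\lfloor n/L\rfloor$ windows. In the tall setting $L\lesssim H=o(m)$, and we use $M=\lfloor n/L\rfloor\lfloor m/(2CL+1)\rfloor$ rectangles. In both cases $\log M=h-o(\sqrt h)$. Plant a shape with law $\pi_L$ in a uniformly chosen region. The likelihood ratio is the average of $M$ variables that, under $\Pp_0$, are independent copies of $Z=e^{f_L}$.

Replace each copy by $Z1\{Z\le M/h\}$. This removes mass $\Pp_{\pi_L}(Z>M/h)$. Under $\Pp_0$, the truncated average has mean at most $1$ and variance at most $1/h$. So the average power of any test $T$ is at most $\Pp_0(T=1)+h^{-1/2}+\Pp_{\pi_L}(Z>M/h)$. By \eqref{eq:clt},
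\begin{equation}\label{eq:lower}
R^*\ge\Pp_{\pi_L}(f_L\le\log M-\log h)-h^{-1/2}=\Phi(z)-o(1).
\end{equation}
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:alt}}\label{app:alt}
We treat both settings, along an arbitrary sequence of parameters and chains. Again put $S=L\mu^2$. By \eqref{eq:range}, there is nothing to prove if $S\le1.5h$. In the strip setting $T_n$ is nondecreasing in each pixel, so if $S>\kappa h$ we may lower $\mu$ until $S=\kappa h$.

\emph{Long chains in the strip setting.} Let $L\ge H^{1.6}$ and $S\asymp h$. Put $i=\lfloor h\rfloor$ and $t=\sqrt{S/m}$. The columns of the chain contain some $A\in\mathcal A_i$ with $|A|\ge L-2d_i=L(1-O(h^{-3/4}))$. Then $G(A)$ is normal with mean $t-o(1)$ and variance one, and its threshold is $\sqrt{2h}+o(1)$. So the type-II error is at most $\Phi(\sqrt{2h}-t)+o(1)$.

Here $\mu\to0$ and $L\mu^4=S^2/L\lesssim h^{0.4}$. Lemma \ref{lem:rates} gives
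\[
z=(1+o(1))\,(\sqrt{2h}-t)\,\frac{\sqrt{2h}+t}{2t}+o(1).
\]
The fraction is at least $1/2$, and it tends to $1$ if $\sqrt{2h}-t$ stays bounded. Hence $\Phi(z)=\Phi(\sqrt{2h}-t)+o(1)$, as required.

\emph{Marking.} In all remaining cases $h=H-O(\log H)$, so $S\ge H$. In the strip setting, the columns of the chain contain a dyadic interval $A$ with $|A|\ge L/4$. Then $G(A)$ has mean at least $\frac12\sqrt{H/m}$, so $A$ is marked with probability tending to one. In the tall setting, the first pixel of the chain is marked with probability tending to one. This follows from (M1) if $L\le\eta H$, and from (M2) and Lemma \ref{lem:box}(a) otherwise.

It remains to study $W$ at the location of the chain. If $S>\kappa H$ in the tall setting, we use that $W$ is nondecreasing in each pixel. Keep only the first $L'=\min\{L,\lceil\kappa H/\mu_0^2\rceil\}$ pixels of the chain, and lower the mean to $\max\{\mu_0,\sqrt{\kappa H/L'}\}$. The new value of $S$ lies in $[\kappa H,\kappa H+\mu_0^2]$, where $z$ still tends to $-\infty$. In both settings we may thus assume that $S\asymp H$ and $L<H^{1.6}$.

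\emph{The matched design.} Form $W$ at the location of the chain with the pair $(L,S)$, whether or not $S$ is an integer. We claim that
\begin{equation}\label{eq:matched}
\Pp_{\mathcal L,\mu}(W\le H+4\log H)\le\Phi(z)+o(1).
\end{equation}
We may assume that $z$ is bounded above. In the tall setting, bound $W$ from below by taking the true starting rows $x_j$. Since $L\lesssim H$ there, the subtracted term is $O(H^{0.45}\log H)$. So in both settings
\[
W\ge\sum_{j=1}^rF_{k_j,\mu}(X^j)-o(\sqrt H).
\]

Suppose first that $r=L$ in \eqref{eq:r}. Then $L\lesssim H^{0.45}$ and $\mu\to\infty$. We have $F_{1,\mu}=f_1$, and $\pi_1$ is uniform, so $W\ge\log Z_\gamma-o(\sqrt H)$. The variable $\log Z_\gamma$ is normal with mean $S/2\ge LI$ and variance $S\sim LV$. This gives \eqref{eq:matched}.

Suppose now that $r<L$. Then $H^{0.45}\le r\lesssim H^{0.7}$, and $s_j=k_j\mu^2\asymp H/r\gtrsim H^{0.3}$. By \eqref{eq:vbar}, each shape in $\mathcal B_{k_j}$ satisfies
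\[
|v_{k_j}-k_jV|\ge s_j/\log(2+s_j)-O(s_j^{1-\beta}).
\]
For large $H$, Lemma \ref{lem:rigid} therefore shows that every prior on $\mathcal B_{k_j}$ has excess greater than $s_j^{1/6}$. By (F2), $f'_{k_j}$ has mean at least $D_{k_j}+s_j^{1/6}$ under each shape in $\mathcal B_{k_j}$.

Let $q$ be the fraction of pieces with $\gamma^j\in\mathcal B_{k_j}$. Put $Y_j=f'_{k_j}(X^j)$ for these pieces and $Y_j=f_{k_j}(X^j)$ for the others. The chain is fixed, so the $Y_j$ are independent. By Definition \ref{def:score},
\[
W\ge Y-o(\sqrt H),\qquad Y=\sum_jY_j-qr\log H .
\]
By \eqref{eq:D} and \eqref{eq:r}, $|\sum_jD_{k_j}-LI|\lesssim r\min(1,\mu^2)\lesssim H^{0.45}$. Also $\log H=o(s_j^{1/6})$ and $rs_j^{1/6}\asymp r^{5/6}H^{1/6}\ge H^{0.541}$. Hence, for large $H$,
\[
\E Y\ge LI-o(\sqrt H)+qH^{0.54},\qquad\Var Y=LV+O(qH)+o(H),\qquad\Var Y\le S .
\]
The variance estimate uses (F3) on the pieces in $\mathcal B_{k_j}$. On the other pieces it uses the definition of $\mathcal B_{k_j}$ and \eqref{eq:vbar}.

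If $q>H^{-0.02}$, then $\E Y\ge H+H^{0.52}-O(\sqrt H)$, because $z$ is bounded above. By Chebyshev's inequality, the probability in \eqref{eq:matched} tends to zero. If $q\le H^{-0.02}$, then $\Var Y\sim LV$. The third absolute central moments of the $Y_j$ sum to $O(H^{3/2}r^{-1/2})$, so the Berry--Esseen theorem gives \eqref{eq:matched}.

\emph{Rounding to a design.} Adding the single pair $(L,S)$ to the list of designs does not affect the argument of Appendix \ref{app:null}. By \eqref{eq:matched}, the enlarged test shows that $R^*(L,\mu)\le\Phi(z(L,\mu))+o(1)$.

Now let $\mu'=\sqrt{\lceil S\rceil/L}$. The pair $(L,\lceil S\rceil)$ is a design of $T_n$. The total variation distance between $\Pp_{\mathcal L,\mu}$ and $\Pp_{\mathcal L,\mu'}$ is at most $\sqrt{\lceil S\rceil}-\sqrt S=o(1)$. Apply \eqref{eq:matched} and \eqref{eq:lower} at $\mu'$, and then the monotonicity of $R^*$:
\begin{align*}
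\Pp_{\mathcal L,\mu}(T_n=0)&\le\Phi(z(L,\mu'))+o(1)\le R^*(L,\mu')+o(1)\\
&\le R^*(L,\mu)+o(1)\le\Phi(z(L,\mu))+o(1).
\end{align*}
This proves the type-II bound in both settings. Together with Appendices \ref{app:null} and \ref{app:lower}, it completes the proofs of Theorems \ref{th:main} and \ref{th:tall}. \hfill$\blacksquare$

\end{document}
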